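# HOW OFTEN MUST THE IMPORTANCE SAMPLER BE RETUNED WHEN OPTIMISING CONDITIONAL VALUE AT RISK?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An importance sampler suited to the tail of one decision can be useless for another. Schemes for minimising Conditional Value at Risk therefore work in stages and retune the sampler between stages. We determine, up to absolute constants, how many stages are needed when ideal samplers are available at any decisions one names. For convex Lipschitz losses, tail level $\beta$, accuracy $\varepsilon$ and $N\le 1/\beta$ loss evaluations per stage, the answer is
$$\frac1{N\varepsilon^2}+\min\{\varepsilon^{-2},(H/\varepsilon)^{2/3}\},\qquad H=\lceil \log(1/\beta)/\log N\rceil .$$
With fewer than $c\varepsilon^{-2/3}$ stages, the $1/\beta$ scaling of crude Monte Carlo cannot be improved. Logarithmic efficiency with a number of stages independent of $\beta$ requires $c\varepsilon^{-2}$ stages, as many as stochastic approximation uses. Both lower bounds persist when sample-path problems are solved exactly. For Weibull-type tails, over an explicit range of high accuracies, the optimal count becomes $(H\log(1/\varepsilon))^{2/3}$. The rates with exponent $2/3$ are attained by tuning the sampler at an extrapolated decision as well as at the current solution.

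## 1 INTRODUCTION

Let $\ell(X,\theta)$ be the loss of a decision $\theta\in\Theta$ in a random scenario $X\sim P$. For $\beta\in(0,1/2]$, let $v_\beta(\theta)=\min\{u:P(\ell(X,\theta)>u)\le\beta\}$. The Conditional Value at Risk (CVaR) of $\theta$ is
$$
C_\beta(\theta)=\min_u\big\{u+\beta^{-1}E(\ell(X,\theta)-u)^+\big\}=\max\big\{E[Q\,\ell(X,\theta)]:0\le Q\le1/\beta,\ EQ=1\big\}\tag{1}
$$
(Rockafellar and Uryasev 2002). The minimum is attained at $v_\beta(\theta)$. The maximum is attained at a function of the loss, which we call the tail density of $\theta$. We seek a decision with small *regret* $C_\beta(\theta)-c_\beta$, where $c_\beta=\min_\Theta C_\beta$. With samples from $P$ alone, accuracy $\varepsilon$ costs about $1/(\beta\varepsilon^2)$ samples (Levy et al. 2020).

Importance sampling (IS) can remove the factor $1/\beta$ at a given decision. In optimisation, however, the right sampler depends on the decision being sought. One response to this circularity is to update the sampler at every iterate (Bardou et al. 2009; He et al. 2021; Aolaritei et al. 2025). Deo, Murthy and Sarker (2022) propose updating it only occasionally, between the stages of a retrospective approximation (RA) procedure (Pasupathy 2010). They use the self-structuring transformations of Deo and Murthy (2021), and their adaptive scheme is run with two stages in their portfolio experiment. Their guarantees concern limiting variances in a fixed dimension. These works leave open how much retuning the circularity actually forces.

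To isolate this question, we suppose that rare-event simulation at any named decision is solved perfectly, and we count the rounds in which decisions are named. Theorem 1 gives the minimax number of rounds for every accuracy, tail level and budget, with no assumption on the shape of the tails. Corollary 1 converts it into a sample requirement: with $k\le c\varepsilon^{-2}$ stages, the exponent of $1/\beta$ has order $1/\lceil\varepsilon k^{3/2}\rceil$. Theorem 2 gives the corresponding law for Weibull-type tails. There, with $\varepsilon^{-3}$ evaluations per stage, order $\log^{2/3}(1/\beta)$ retunings are necessary and sufficient over a wide range of $\varepsilon$.

The exponent $2/3$ comes from acceleration with a ball oracle (Carmon et al. 2020, 2021). The closest earlier result is due to Carmon and Hausler (2022). They minimise CVaR over a finite data set with $\varepsilon^{-2/3}$ passes through the data, up to polylogarithmic factors. We borrow their entropic smoothing, their Lipschitz bound on the optimal threshold, and their use of one sampler throughout a ball. The dependence on rarity studied here lies inside those polylogarithmic factors, and the known lower bounds do not exhibit it.

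Identifying this dependence needs an algorithm that loses no logarithms. Ours adapts the accelerated framework of Carmon et al. (2024), replacing its line search by a stopping rule and a half step. Cancelling variance against a Bregman divergence follows Allen-Zhu (2018), and our clipping of the threshold is in the spirit of Cutkosky and Orabona (2018).

Our hard instances combine the chains of Carmon et al. (2021) with the function of Nemirovski (1994), whose pieces we place on successively rarer scenarios. Random embeddings and randomly revealed coordinates are used as in Woodworth and Srebro (2016) and Arjevani et al. (2023). A related trade-off between rounds and the logarithm of work is known for boosting (Lyu et al. 2024).

**Notation:** Norms are Euclidean and $L=\log(1/\beta)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

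## 2 THE NUMBER OF STAGES REQUIRED WITH IDEAL SAMPLERS

### 2.1 A Model of Stagewise Importance Sampling

**Assumption 1.** The set $\Theta\subset\mathbb R^p$ is compact and convex, with diameter at most $D$. Each $\ell(x,\cdot)$ is convex and has a measurable selection of subgradients $\nabla\ell(x,\cdot)$ of norm at most $G$. Each $\ell(X,\theta)$ is integrable.

A procedure knows $\Theta,G,\beta$ and an integer budget $N\ge2$, and may be randomised. In each *stage* it does the following.

1. **Tuning.** It names at most $N$ decisions simultaneously. Let $Y(x)$ list the losses and subgradients in scenario $x$ at all decisions tuned so far. The procedure is told the exact law of $Y(X)$.
2. **Sampling.** It makes at most $N$ draws. For each, it chooses $W\ge0$ with $EW(Y(X))=1$, receives a fresh scenario $Z$ with law $W(Y)\,dP$, and observes $Y(Z)$.
3. **Evaluation.** It makes at most $N$ requests for $\ell(Z,\theta)$ and $\nabla\ell(Z,\theta)$, where $Z$ is any scenario already drawn and $\theta\in\Theta$ is arbitrary.

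Draws and evaluations may be interleaved adaptively. Scenarios are observed only through these operations. The model includes crude Monte Carlo, the zero-variance samplers at every threshold of a tuned decision, and their mixtures.

We also consider *full disclosure*, in which a draw reveals the whole function $\ell(Z,\cdot)$. Every sample-path problem can then be solved exactly at no charge.

Let $k^*(\varepsilon,N,\beta)$ be the least $k\ge1$ with the following property. For every $p,\Theta,G$, some $k$-stage procedure has regret at most $\varepsilon GD$ with probability at least $3/4$ on every instance satisfying Assumption 1.

### 2.2 Guarantees without Tail Assumptions

**Theorem 1.** *Let $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$, $N\ge2$ and $H=\lceil L/\log N\rceil$. Then*
$$
k^*(\varepsilon,N,\beta)\asymp1+\frac1{N\varepsilon^2}+\min\left\{\frac1{\varepsilon^2},\ \Big(\frac H\varepsilon\Big)^{2/3},\ \frac1{\varepsilon\sqrt{N\beta}}\right\}.\tag{2}
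$$

The last entry of the minimum matters only when $N>1/\beta$, that is, when crude sampling already sees the tail. In the rare-event regime $N\le1/\beta$, the rarity enters only through $H$, the number of factors of $N$ needed to reach $1/\beta$.

Theorem 1 also shows that total work $O(\varepsilon^{-2})$, with no dependence on $\beta$, is attainable in $O(\min\{\varepsilon^{-2},(L/\varepsilon)^{2/3}\})$ stages. The next result fixes the number of stages and asks for the budget.

**Corollary 1.** *Let $N^*$ be the least budget for which $k$ stages suffice. If $k\le c\varepsilon^{-2}$, then*
$$
(16k\beta)^{-1/\lceil C\varepsilon k^{3/2}\rceil}\ \le\ N^*\ \le\ C\varepsilon^{-2}\beta^{-1/\lceil c\varepsilon k^{3/2}\rceil}.
$$
*The lower bound also holds under full disclosure. If $k\ge C\varepsilon^{-2}$, then $N^*=2$.*

Thus, as $\beta\to0$ with $k$ and $\varepsilon$ fixed, there are three regimes.

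| Number of stages | Exponent of $1/\beta$ in the sample requirement |
|---|---|
| $k\le c\varepsilon^{-2/3}$ | exactly $1$ |
| $c\varepsilon^{-2/3}\le k\le c\varepsilon^{-2}$ | of order $1/(\varepsilon k^{3/2})$ |
| $k\ge C\varepsilon^{-2}$ | $0$ |

In particular, a requirement of $\beta^{-o(1)}$ samples cannot be achieved by a fixed number of stages below $c\varepsilon^{-2}$, however good the samplers and the inner solver are.

**Remark 1.** This does not conflict with Deo, Murthy and Sarker (2022), who fix the dimension and exploit the geometry of the scenario space. In our model too, one stage suffices if $N\ge(3/\varepsilon)^p$, by tuning on a net. The hard instances in Corollary 1 have $p=O(k^4\log(kN))$. The obstruction therefore appears already in dimension logarithmic in $1/\beta$.

### 2.3 Guarantees under Weibull-Type Tails

The next assumption limits how quickly the tail probability grows when the threshold is lowered.

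**Assumption 2.** For all $\theta\in\Theta$ and $s\ge0$, $\;P\big(\ell(X,\theta)\ge v_\beta(\theta)-sGD\big)\le\beta e^{\Lambda s}$.

**Example 1.** Suppose each $\ell(X,\theta)$ is Weibull with shape $\alpha$. Since $1-(1-x)^\alpha\le\max(\alpha,1)x$ on $[0,1]$, Assumption 2 holds with $\Lambda=\max(\alpha,1)\,L\,GD/\min_\Theta v_\beta$. When $GD$ is comparable to the value at risk, $\Lambda$ is of order $L$.

Let $k^*_\Lambda$ be defined as $k^*$, with $\Lambda$ known and the instances restricted by Assumption 2. Put $H_\Lambda=\Lambda/\log N$.

**Theorem 2.** *If $\varepsilon\le1/2$ and $N\ge\varepsilon^{-3}$, then*
$$k^*_\Lambda\le C\big[(H_\Lambda\log(1/\varepsilon))^{2/3}+\log(1/\varepsilon)\big].$$
*If in addition $N\le\beta^{-1/3}$, $H_\Lambda\ge4$ and $e^{-H_\Lambda^2}\le\varepsilon\le H_\Lambda^{-2}$, then*
$$
k^*_\Lambda\asymp\big(H_\Lambda\log(1/\varepsilon)\big)^{2/3},
$$
*and the lower bound also holds under full disclosure.*

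For $\Lambda=L$, tail regularity replaces $1/\varepsilon$ by $\log(1/\varepsilon)$ in the middle entry of (2) and leaves the dependence on rarity unchanged. Taking $N=\lceil\varepsilon^{-3}\rceil$ gives, for all small $\beta$,
$$
k^*_L\asymp\log^{2/3}(1/\beta)\qquad\text{uniformly over }e^{-\sqrt L}\le\varepsilon\le L^{-2}.
$$

## 3 A STAGEWISE SCHEME WITH EXTRAPOLATED TUNING

For the upper bounds we rescale so that $G=D=1$. Let $\phi(q)=q\log q-q+1\ge0$. For a smoothing parameter $\eta\ge0$, define
$$
\psi(s)=\max_{0\le q\le1/\beta}\{qs-\eta\phi(q)\},\qquad f(u,\theta)=u+E\psi(\ell(X,\theta)-u),\qquad F(\theta)=\min_uf(u,\theta).
$$
The functions $f$ and $F$ are convex.

For $\eta>0$, the maximiser in $\psi$ is $q(s)=\min\{1/\beta,e^{s/\eta}\}$. The minimiser $u(\theta)$ of $f(\cdot,\theta)$ is the unique $u$ with $Eq(\ell(X,\theta)-u)=1$. We write $q_\theta=q(\ell(X,\theta)-u(\theta))$, which is a probability density with respect to $P$.

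For $\eta=0$, we take $q(s)=\beta^{-1}\mathbf 1\{s\ge0\}$ and $u(\theta)=v_\beta(\theta)$, so that $F=C_\beta$.

In both cases, monotonicity of $q$ and (1) give
$$
|u(\theta)-u(\theta')|\le\|\theta-\theta'\|,\qquad C_\beta-\eta L\le F\le C_\beta.\tag{3}
$$
For the lower bound on $F$, insert the tail density $Q$ in the definition of $\psi$ and use $E\phi(Q)=EQ\log Q\le L$.

Let $\theta^*$ minimise $F$, and put $\Delta=F-F(\theta^*)$. The scheme maintains a solution $\bar\theta$, a weight $A>0$, and an auxiliary point $\zeta=(b,z)\in\mathbb R\times\Theta$. Let $\Pi$ denote projection onto $\mathbb R\times\Theta$.

---

**Algorithm 1: One stage**

**Input:** State $(\bar\theta,\zeta,A)$ and parameters $\eta\ge0$, $K\ge1$, $\tau\in(0,1]$, $0<\lambda\le\tau A/N$. Put $r=4\tau/\sqrt K$.

**1. Tune the sampler** at $\bar\theta$ and at $y=(1-\tau)\bar\theta+\tau z$. If $\eta>0$, use the density $\bar q=(1+q_{\bar\theta}+q_y)/3$. If $\eta=0$, let $\bar q$ be the density of $P$ conditioned on $\ell(X,y)\ge u(y)-2r$.

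**2. Take stochastic gradient steps.** Set $\zeta_0=\zeta$ and write $\zeta_i=(b_i,z_i)$. For $i=0,1,\ldots$, while $i<N$ and $\|z_i-z_0\|\le4/\sqrt K$, draw $Z_i$ from $\bar q\,dP$ and compute
$$
\theta_i=(1-\tau)\bar\theta+\tau z_i,\qquad u_i=\max\{(1-\tau)u(\bar\theta)+\tau b_i,\ u(y)-r\},
$$
$$
\omega_i=\frac{q(\ell(Z_i,\theta_i)-u_i)}{\bar q(Z_i)},\qquad g_i=\big(1-\omega_i,\ \omega_i\nabla\ell(Z_i,\theta_i)\big),\qquad\zeta_{i+1}=\Pi(\zeta_i-\lambda g_i).
$$

**3. Update the state.** If $S$ steps were taken, return
$$
\zeta^+=\frac{\zeta_0+\zeta_S}2,\qquad A^+=A+\lambda S,\qquad\bar\theta^+=\frac{A\bar\theta+\lambda\sum_{i<S}z_i}{A^+}.
$$

---

The samplers used are mixtures of $P$ and the classical laws $P(\cdot\mid\ell(X,\theta)\ge u)$. Call a stage *complete* if $S=N$ and *short* otherwise. A complete stage increases the weight $A$ by $\lambda N$. A short stage ends because the iterates have left the region where the sampler is reliable. The half step in $\zeta^+$ turns that displacement into a decrease of a potential, which limits the number of short stages.

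**Proposition 1.** *Run Algorithm 1 repeatedly with fixed $\eta$ and $K$, starting from $\zeta=(u(\bar\theta),\bar\theta)$ and $E[A\Delta(\bar\theta)]\le2$. Suppose every stage satisfies $\sigma\lambda^2N\le4/K$ and one of the following:*

*(a) $\eta>0$, $\tau\le1/2$, $\sigma=330$, and $12\lambda\tau\Gamma/\log\Gamma\le\eta$ for some $\Gamma\ge\min\{1/\beta,e^{2r/\eta}\}$;*

*(b) $\eta=0$, Assumption 2 holds, and $\sigma=3e^{4\Lambda r}$.*

*Stop at any stopping time not later than the $K$th complete stage. Then the expected number of stages is at most $4K$, and the final state satisfies $E[A\Delta(\bar\theta)]\le6$.*

The next two results specify the parameters. We have not optimised the constants.

**Proposition 2.** *Let $\delta\in(0,1]$. Let $K\ge\max\{24,\,5280/(N\delta^2)\}$ be an integer satisfying at least one of*
$$
K^{3/2}\ge768H/\delta,\qquad K\ge68/(\delta\sqrt{N\beta}).\tag{4}
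$$
*A decision with expected regret at most $2\delta$ can be improved to one with expected regret at most $\delta$, using at most $4K$ stages in expectation.*

**Proposition 3.** *Suppose Assumption 2 holds, $\varepsilon\le1/2$ and $N\ge\varepsilon^{-3}$. Put $L_\varepsilon=\log(48/\varepsilon)$. If the integer $K$ satisfies $K\ge3\cdot10^4L_\varepsilon$ and $K^{3/2}\ge192H_\Lambda L_\varepsilon$, then expected regret at most $\varepsilon/8$ is attained using at most $4K$ stages in expectation.*

## 4 LOSSES THAT REVEAL ONE FAILURE MODE AT A TIME

All our lower bounds use one construction, with $\Theta$ the unit ball, $D=2$ and $G=3$. Fix integers $m,B,h\ge1$ and put $T=Bh$. Divide $\{1,\ldots,T\}$ into $B$ consecutive *blocks* of length $h$.

Split $\mathbb R^p$ into $mT$ orthogonal subspaces of dimension $p_0$. Choose an independent uniform unit vector $e_{j,t}$ in each, for $j\le m$ and $t\le T$. Write $\theta[j,t]=\langle e_{j,t},\theta\rangle$.

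A scenario is a triple $(j,t,\xi)$ with independent components. The *chain* $j$ is uniform on $\{1,\ldots,m\}$. The *type* $t$ has a law $\pi$ on $\{0,\ldots,T\}$. The noise $\xi$ is integrable and may be zero.

We will specify affine *pieces* $g_{j,t}(\theta)$, each depending only on the vectors $e_{j,s}$ with $s\le t$. The loss is $\xi$ for type $0$. For $t\ge1$, it is
$$
\xi+\max\big(\{0\}\cup\{g_{j,s}(\theta):s\le t,\ s\text{ in the block of }t\}\big).
$$
The selected subgradient is that of the first active piece, with $0$ listed first.

Let $\mathcal F_t$ be the set of types whose loss contains piece $t$. It consists of $t$ and the later indices of its block. Put $\mathcal U_t=\{0\}\cup\{t,\ldots,T\}$ if $t$ begins a block, and $\mathcal U_t=\mathcal F_{t-1}$ otherwise. We require two properties, for some $\gamma>0$.

**(H) Later pieces are hidden.** If $J\ge0$ and $|\theta[j,s]|\le\gamma$ for all $s>J$, then for every $t\ge J+2$ we have $g_{j,t}(\theta)<0$ when $t$ begins a block, and $g_{j,t}(\theta)<g_{j,t-1}(\theta)$ otherwise.

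**(R) Each new piece is rare.** For every $t\ge1$, $\;\pi(\mathcal F_t)\le(m/N)\,\pi(\mathcal U_t)$.

**Proposition 4.** *Suppose (H) and (R) hold, $T\ge25k$ and $p_0\ge2\gamma^{-2}\log(48kNmT)$. Let $\hat\theta$ be the output of any $k$-stage procedure. With probability at least $1/2$ over the vectors and the run, at least $m/2$ chains satisfy*
$$|\hat\theta[j,T-1]|\le\gamma\quad\text{and}\quad|\hat\theta[j,T]|\le\gamma.$$
*If $m=1$ and $1-\pi(0)\le1/(16kN)$, the same holds under full disclosure.*

A tuning step isolates the scenarios carrying the next piece, however rare they are. The piece after that is again rare among the isolated scenarios. A total rarity of $\beta$ permits about $H$ such nested concealments within one block, and this is how $H$ enters (2).

## 5 PROOFS

**Proof of Proposition 1:** For a random variable $Q\in[0,1/\beta]$, define
$$
M_Q(u,\theta)=u+E[Q(\ell(X,\theta)-u)]-\eta E\phi(Q).
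$$
This is a convex minorant of $f$. Let $d(q,q')=q\log(q/q')-q+q'$. For $\eta>0$ and $q\in[0,1/\beta]$, first-order optimality of $q(s)$ gives $qs-\eta\phi(q)\le\psi(s)-\eta\, d(q,q(s))$. Hence
$$
M_Q(u(\bar\theta),\bar\theta)\le F(\bar\theta)-\eta\mathcal D,\qquad\mathcal D=E\,d(Q,q_{\bar\theta}).\tag{5}
$$
For $\eta=0$, (5) holds with $\mathcal D=0$.

*Step 1: the mean direction.* Condition on the past before a step $i<S$. Take $Q=q(\ell(X,\theta_i)-u_i)$ and $\tilde u=(1-\tau)u(\bar\theta)+\tau b_i$. Then $M_Q(u_i,\theta_i)=f(u_i,\theta_i)\ge F(\theta_i)$.

Note that $\|\theta_i-y\|\le r$. If $\tilde u<u_i$, then $u_i=u(y)-r\le u(\theta_i)$ by (3), so $EQ\ge1$. The slope of $M_Q$ in $u$ is then $1-EQ\le0$. In either case,
$$M_Q(\tilde u,\theta_i)\ge F(\theta_i).$$

We also have
$$
\ell(X,\theta_i)-u_i\le\ell(X,y)-u(y)+2r.\tag{6}
$$
In particular, $\bar q>0$ wherever $Q>0$. So $Eg_i=(1-EQ,\,E[Q\nabla\ell(X,\theta_i)])$, which is a subgradient of $M_Q$ at $(\tilde u,\theta_i)$.

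Let $\zeta^*=(u(\theta^*),\theta^*)$. The point $(1-\tau)(u(\bar\theta),\bar\theta)+\tau\zeta^*$ differs from $(\tilde u,\theta_i)$ by $\tau(\zeta^*-\zeta_i)$. By convexity and (5), the value of $M_Q$ there is at most $(1-\tau)(F(\bar\theta)-\eta\mathcal D)+\tau F(\theta^*)$. Therefore
$$
\tau\langle Eg_i,\zeta_i-\zeta^*\rangle\ge\Delta(\theta_i)-(1-\tau)\Delta(\bar\theta)+(1-\tau)\eta\mathcal D.\tag{7}
$$

*Step 2: the second moment.* Always $\|g_i\|^2\le1+2\omega_i^2$. In case (b), Assumption 2 gives $\omega_i\le e^{2\Lambda r}$, so $\|g_i\|^2\le\sigma$.

In case (a), (6) gives $Q\le\Gamma\max(1,q_y)$, so $Q/\bar q\le3\Gamma$. Put $\kappa=\Gamma/\log\Gamma$ and $R=Q/q_{\bar\theta}$. Where $R\le e^2$, we have $Q^2/\bar q\le3e^4q_{\bar\theta}$. Where $R>e^2$, we have
$$
Q/\bar q\le3\min(R,\Gamma)\le3\kappa\log R,\qquad d(Q,q_{\bar\theta})\ge\tfrac12Q\log R.
$$
The first bound uses that $x/\log x$ increases for $x\ge e$. Thus $E\omega_i^2=E[Q^2/\bar q]\le3e^4+6\kappa\mathcal D$, and $E\|g_i\|^2\le\sigma+12\kappa\mathcal D$.

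Let $V(\zeta)=\|\zeta-\zeta^*\|^2$. Expand the projected step and use (7). In case (a), the terms in $\mathcal D$ have a nonpositive sum, because $12\lambda\kappa\le\eta/\tau\le2(1-\tau)\eta/\tau$. In both cases,
$$
EV(\zeta_{i+1})\le V(\zeta_i)-\frac{2\lambda}\tau\big[\Delta(\theta_i)-(1-\tau)\Delta(\bar\theta)\big]+\sigma\lambda^2.\tag{8}
$$

*Step 3: one stage.* The update can be written as
$$A^+\bar\theta^+=(A^+-\lambda S/\tau)\bar\theta+(\lambda/\tau)\sum_{i<S}\theta_i.$$
The coefficients are nonnegative since $\lambda\le\tau A/N$. Convexity gives
$$
A^+\Delta(\bar\theta^+)\le A\Delta(\bar\theta)+\frac\lambda\tau\sum_{i<S}\big[\Delta(\theta_i)-(1-\tau)\Delta(\bar\theta)\big].
$$
The parallelogram identity gives
$$V(\zeta^+)=\tfrac12V(\zeta_0)+\tfrac12V(\zeta_S)-\tfrac14\|\zeta_S-\zeta_0\|^2.$$
In a short stage, $\|\zeta_S-\zeta_0\|^2>16/K$.

Sum (8) up to the bounded stopping time $S$ and combine these facts. For $\Psi=V(\zeta)+A\Delta(\bar\theta)\ge0$, we obtain, conditionally on the start of the stage,
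$$
E\Psi^+\le\Psi-\frac4KP(S<N)+\frac{\sigma\lambda^2N}2\le\Psi+\frac2KP(S=N)-\frac2KP(S<N).
$$

*Step 4: the run.* Initially $V\le2$ by (3), so $E\Psi\le4$. Sum the last inequality over the run truncated at $n$ stages. Since at most $K$ stages are complete,
$$E\Psi_{\rm end}+\frac2K\,E[\text{number of short stages}]\le6.$$
The expected number of short stages is thus at most $3K$, so the run ends almost surely. Letting $n\to\infty$ and applying Fatou's lemma completes the proof. ∎

**Proof of Proposition 2:** Take
$$
\eta=\frac\delta{4L},\qquad\tau=\frac{12}K,\qquad\lambda=\frac8{KN\delta},
$$
start with $A=\lambda N/\tau=2/(3\delta)$, and stop when $A\ge8/\delta$. This takes at most $K$ complete stages. By (3), initially $E\Delta\le3\delta$, so $E[A\Delta]\le2$.

The bound $K\ge5280/(N\delta^2)$ is the condition $\sigma\lambda^2N\le4/K$. The inequality in Proposition 1(a) reads
$$
K^2\ge\frac{4608\,L}{N\delta^2}\cdot\frac\Gamma{\log\Gamma}.\tag{9}
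$$
Under the second condition in (4), this holds with $\Gamma=1/\beta$.

Under the first condition, $2r/\eta=384L/(\delta K^{3/2})\le\frac12\log N$, so we may take $\Gamma=\sqrt N$. Then (9) follows from
$$
K^2=K^{3/2}K^{1/2}\ge\frac{768L}{\delta\log N}\cdot\frac{12}{\sqrt N\,\delta}.
$$
Proposition 1 gives $E\Delta\le3\delta/4$ at the end. By (3), the expected regret is at most $\delta$. ∎

**Proof of Proposition 3:** Take $\eta=0$ and $\tau=2L_\varepsilon/K$. Start with $A=1$, use $\lambda=\tau A/N$ in each stage, and stop when $A\ge48/\varepsilon$. A complete stage multiplies $A$ by $1+\tau\ge e^{\tau/2}$, so there are at most $K$ of them.

We have $4\Lambda r=32\Lambda L_\varepsilon K^{-3/2}\le\frac16\log N$, so $\sigma\le3N^{1/6}$. Using $N^{5/6}\ge\varepsilon^{-5/2}$ and $L_\varepsilon\sqrt\varepsilon\le4$,
$$
\sigma\lambda^2N\le3N^{1/6}\cdot\frac{4L_\varepsilon^2}{K^2}\cdot\frac{48^2}{\varepsilon^2N}\le\frac{4\cdot27648\,L_\varepsilon}{K^2}\le\frac4K.
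$$
Proposition 1 gives expected regret at most $6\varepsilon/48$. ∎

**Proof of Proposition 4:** We run the procedure against a simulator, and then couple this run with the real one.

*The simulator.* It keeps a counter $J_j\le T$ for each chain, initially zero, and has seen the vectors $e_{j,t}$ with $t\le J_j$. Let $\mathcal P_J$ be the partition of the types generated by $\mathcal F_1,\ldots,\mathcal F_J$. For each scenario drawn, the simulator knows $j$, $\xi$ and the cell of $\mathcal P_{J_j}$ containing its type. It learns the finer cell whenever $J_j$ increases.

The counters advance in two ways.

- After the decisions of a tuning step are named, every counter below $T$ increases by one.
- After an evaluation is requested for a scenario of a chain with $J_j<T$, the simulator tests whether its type lies in $\mathcal F_{J_j+1}$. If so, $J_j$ increases by one.

The simulator then answers using the loss from which all pieces $t>J_j$ have been deleted. In particular, the entries of $Y$ are fixed at the time of tuning. They depend on the type only through its cell, then and at all later times.

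*Progress is slow.* Sampling weights are constant in the type within each cell. Given everything the simulator has seen, the unseen vectors are therefore still independent and uniform. The types of the scenarios drawn are also conditionally independent. Each has law $\pi$ conditioned on its cell, with $\mathcal F_{J_j+1}$ removed if it has failed a test at the current counter.

The set $\mathcal F_{J+1}$ lies in the single cell $\mathcal U_{J+1}$ of $\mathcal P_J$. By (R), every test succeeds with conditional probability at most $m/N$. There are at most $kN$ tests, so at the end
$$E\sum_jJ_j\le2mk.$$

*The simulation is faithful.* Call the run *good* if every named decision $\theta$, including the output, satisfies $|\theta[j,t]|\le\gamma$ for all $j$ and all $t>J_j$. Here the counters are read when $\theta$ is named.

For a uniform unit vector $e$ in $\mathbb R^{p_0}$ and $\|x\|\le1$, we have $P(|\langle e,x\rangle|>\gamma)\le2e^{-p_0\gamma^2/2}$ (Ball 1997, Lemma 2.2). At most $3kN$ decisions are named. By a union bound, the run is good with probability at least $7/8$.

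On a good run, (H) shows that pieces $t\ge J_j+2$ are strictly inactive at each named decision. Piece $J_j+1$ is either restored by the increase of the counter or absent from the scenario being evaluated. The simulator's answers thus equal the true ones. The real and simulated runs can be coupled to agree whenever the latter is good.

*Full disclosure.* Here $m=1$. After each draw, the simulator repeats its test on that scenario until a test fails or the counter reaches $T$. It then returns the truncated loss function.

If $U$ is the total number of successful tests, there are at most $kN+U$ tests. Hence $EU\le(kN+EU)/N$, which gives $EU\le2k$ and $EJ_1\le3k$.

The returned function is wrong only if the type is nonzero but lies in the cell of $0$. For each draw, this has conditional probability at most $(1-\pi(0))/\pi(0)\le1/(8kN)$. The coupling therefore fails with additional probability at most $1/8$.

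*Conclusion.* In either model, $E\sum_jJ_j\le3mk$. By Markov's inequality, more than $m/2$ counters reach $T-1$ with probability at most $6k/(T-1)\le1/4$. On a good run, each remaining chain satisfies the two asserted bounds. The total failure probability is at most $1/4+1/8+1/8$. ∎

**Proof of Theorem 1:** *Upper bound.* It suffices to bound the expected regret and the expected number of stages. Indeed, aim for expected regret $\varepsilon/8$ and stop after eight times the bound on the expected number of stages. Markov's inequality gives success probability at least $3/4$. We use three methods.

First, one draw from the tail density of $\theta$ gives an unbiased subgradient of $C_\beta$ of norm at most one, by (1). Projected stochastic subgradient descent, retuned at every step, needs $O(\varepsilon^{-2})$ stages.

Second, every decision has regret at most one. Apply Proposition 2 with $\delta=1/2,1/4,\ldots$ and the first condition in (4). Summing geometric series gives $O((H/\varepsilon)^{2/3}+1/(N\varepsilon^2))$ stages.

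Third, we claim that one stage achieves expected regret $4/\sqrt{N\beta}$. We may assume $N\beta\ge1$. Tune at any $\theta_0$ and put $u_0=v_\beta(\theta_0)$. Run $N$ projected stochastic subgradient steps on $f(u,\theta)$ with $\eta=0$, sampling from $P$, with step size $\lambda=\sqrt{\beta/N}$.

Write $Q_i=\beta^{-1}\mathbf 1\{\ell(X_i,\theta_i)\ge u_i\}$. The squared gradient norm is at most $1+2Q_i/\beta$. The threshold update gives $\sum_iQ_i=N+(u_N-u_0)/\lambda$. With $u^*=v_\beta(\theta^*)$, the usual telescoping inequality yields
$$
2\lambda\sum_{i<N}E[f(u_i,\theta_i)-c_\beta]\le2-E(u_N-u^*)^2+3+\frac{2\lambda}\beta E(u_N-u_0)\le8.
$$
The last step uses $\lambda/\beta\le1$, $|u_0-u^*|\le1$ and $2|x|-x^2\le1$. Averaging the iterates proves the claim.

Now start from accuracy $\min\{1,4/\sqrt{N\beta}\}$ and halve it repeatedly, using the second condition in (4). This takes $O(1+1/(\varepsilon\sqrt{N\beta})+1/(N\varepsilon^2))$ stages. The best of the three methods gives the upper bound in (2).

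*Lower bound.* Use Section 4 with $\xi=0$, $a=(mT)^{-1/2}$ and $\gamma=a/(8T)$. For $t$ in the block $\{o+1,\ldots,o+h\}$, set
$$
g_{j,t}(\theta)=\theta[j,o]-\theta[j,t]-3\gamma(t-o),\qquad\pi(\mathcal F_t)=\frac\beta B\,\chi^{-(o+h-t)},
$$
with the convention $\theta[j,0]=a$. The parameter $\chi\in(0,1]$ will satisfy
$$
\chi\le m/N,\qquad2\beta\le\chi^{h-1}\min\{1,B\chi\}.\tag{10}
$$
Property (H) holds because $2\gamma<3\gamma$. The nonzero types have total mass $\beta\chi^{1-h}\le1/2$. The ratio in (R) equals $\chi$ inside a block, and is at most $2\beta\chi^{1-h}/B\le\chi$ at the beginning of a block. So (R) holds.

The unit vector $a\sum_{j,t}e_{j,t}$ has zero loss in every scenario, so $c_\beta=0$. The types that end a block have total probability exactly $\beta$. By (1) and telescoping,
$$
C_\beta(\theta)\ge\frac1{mB}\sum_{j=1}^m\Big(\sum_{i=1}^Bg_{j,ih}(\theta)\Big)^+=\frac1{mB}\sum_{j=1}^m\big(a-\theta[j,T]-3\gamma T\big)^+.
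$$
If $T\ge25k$, Proposition 4 shows that the regret is at least $a/(4B)$ with probability at least $1/2$. This remains true for some fixed choice of the vectors. Since $GD=6$, success in $k$ stages requires
$$
\varepsilon\ge\frac1{24B\sqrt{mT}}.\tag{11}
$$

Each of the following choices satisfies (10).

(i) Take $m=N$, $\chi=1$, $B=1$ and $h=25k$. Then (11) gives $k\ge c/(N\varepsilon^2)$.

(ii) For any $h\le k$ with $2\beta N^h\le1$, take $m=1$, $\chi=1/N$ and $B=\lceil25k/h\rceil$. Then $T\le26k$, and (11) gives
$$
\varepsilon\ge c\,h/k^{3/2}.\tag{12}
$$
If $N\le1/(2\beta)$, put $h_0=\lfloor\log(1/(2\beta))/\log N\rfloor\ge1$. Then $H\le h_0+2\le3h_0$. Choosing $h=\min(k,h_0)$ gives $k\ge c\min\{\varepsilon^{-2},(H/\varepsilon)^{2/3}\}$.

(iii) If $N>1/(2\beta)$, then $H\le2$. Take $h=1$, $B=25k$, $m=\lceil N\beta/k\rceil$ and $\chi=\min(1,m/N)$. Then (11) gives $k\ge c\min\{\varepsilon^{-2/3},1/(\varepsilon\sqrt{N\beta})\}$.

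Together these prove (2). ∎

**Proof of Corollary 1:** Let $h=\lceil C\varepsilon k^{3/2}\rceil$, with $C$ large enough that (12) fails. If $k\le c\varepsilon^{-2}$ with $c$ small, then $h\le k$. Suppose $16k\beta N^h\le1$. In choice (ii), the nonzero types have mass $\beta N^{h-1}\le1/(16kN)$. Thus (12) is necessary even under full disclosure, and $k$ stages do not suffice. This proves the lower bound.

For the upper bound, let $h=\lceil c\varepsilon k^{3/2}\rceil$. If $h=1$, use the one-stage method above with $N=\lceil256/(\beta\varepsilon^2)\rceil$. If $h\ge2$, take $N\ge\max\{2,\varepsilon^{-2},\beta^{-1/h}\}$. Then $H\le h\le2c\varepsilon k^{3/2}$, and Theorem 1 gives $k^*\le k$ when $c$ is small. The last assertion follows from the first method in the proof of Theorem 1. ∎

**Proof of Theorem 2:** The first bound follows from Proposition 3 and Markov's inequality. When $\log(1/\varepsilon)\le H_\Lambda^2$, its first term dominates. It remains to prove the lower bound.

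*The instance.* Suppose $1\le k\le c(H_\Lambda\log(1/\varepsilon))^{2/3}$, with $c$ small. Then $k\le cH_\Lambda^2\le c/\varepsilon$, so $16k\le N$. Use Section 4 with $m=h=1$ and $T=25k$, dropping the index $j$. Put
$$
\nu=\Lambda/6,\qquad s=\frac{\log(16kN)}\nu,\qquad a=T^{-1/2},\qquad\mu=2s/a,\qquad\gamma=s/4.
$$
Then $6/H_\Lambda<s\le12/H_\Lambda$. For small $c$, it follows that
$$
\mu\le120\sqrt k/H_\Lambda\le1,\qquad\mu T\le3000k^{3/2}/H_\Lambda\le\tfrac14\log(1/\varepsilon).\tag{13}
$$

With the convention $\theta[0]=a$, define
$$
g_t(\theta)=(1+\mu)\theta[t-1]-\theta[t]-s\quad(t<T),\qquad g_T(\theta)=(1+\mu)\theta[T-1]-a-s.
$$
For $t\ge1$, let $w_t=\mu(1+\mu)^{-t}$ and $\pi(t)=w_t/(16kN)$. Since $\sum_tw_t\le1$, both (R) and the full-disclosure condition of Proposition 4 hold. Property (H) holds because $3\gamma<s$.

Let $\xi$ be exponential with rate $\nu$. Each loss is then a mixture of shifted exponentials. It is continuous in law and satisfies $P(\ell\ge u-x)\le e^{\nu x}P(\ell\ge u)$ for all $u$ and $x\ge0$. This verifies Assumption 2.

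*The objective.* By (13) and $\mu\ge s\ge\sqrt\varepsilon$, every type has probability at least $\varepsilon/N^2\ge N^{-3}\ge\beta$. So $v_\beta(\theta)$ is at least every shift $g_t(\theta)^+$, and nonnegative. Above the shifts the tail is exactly exponential, which gives
$$
C_\beta(\theta)=\frac{1+L+\log\mathcal Z(\theta)}\nu,\qquad\mathcal Z(\theta)=\pi(0)+\sum_{t\ge1}\pi(t)e^{\nu g_t(\theta)^+}.
$$
At $\theta^\circ=a\sum_{t<T}e_t\in\Theta$, every piece equals $s$. Hence $\mathcal Z(\theta^\circ)=\pi(0)+\sum_tw_t\in[1,2]$.

Define probabilities $p_0'=\pi(0)/\mathcal Z(\theta^\circ)$ and $p_t'=w_t/\mathcal Z(\theta^\circ)$. Put $y_0=0$ and $y_t=\nu(g_t(\theta)-s)$. Then
$$
\frac{\mathcal Z(\theta)}{\mathcal Z(\theta^\circ)}\ge\sum_{t=0}^Tp_t'e^{y_t},\qquad\sum_{t=0}^Tp_t'y_t=0.
$$
The second identity telescopes. Indeed $y_t/\nu=(1+\mu)d_{t-1}-d_t$, where $d_t=\theta[t]-a$ for $0<t<T$ and $d_0=d_T=0$.

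*The regret.* By Proposition 4, with probability at least $1/2$ the output $\theta=\hat\theta$ satisfies $\theta[T-1]\le\gamma\le a/8$. On this event,
$$
-y_T\ge\tfrac78\nu a\ge\tfrac74\log(16kN)\ge6.
$$
Also $p_T'\le w_T\le1/2$. Drop the last term of the exponential sum and apply Jensen's inequality to the others:
$$
\log\frac{\mathcal Z(\hat\theta)}{\mathcal Z(\theta^\circ)}\ge\log(1-p_T')+p_T'|y_T|\ge\tfrac23p_T'|y_T|\ge\tfrac13\mu e^{-\mu T}\cdot\tfrac78\nu a\ge\tfrac12\nu s\,e^{-\mu T}.
$$
By (13) and $s>6\sqrt\varepsilon$, the regret exceeds $3\varepsilon^{3/4}$. Since $\varepsilon\le1/16$, this is at least $6\varepsilon=\varepsilon GD$. Hence $k$ stages do not suffice, even under full disclosure. ∎
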